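# On Solving Majority-Closed Constraint Networks in Linear Time with Polynomial Dependence on the Domain Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns binary constraint networks over finite domains whose constraints, given as matrices, are preserved by *majority operations*. They include the connected row-convex networks to which Kumar reduces restricted disjunctive temporal problems. For $N$ variables, $M$ constraints and domains of size at most $K$, singleton arc-consistency solves such networks in time $O(NMK^3)$. We give a *deterministic* algorithm that takes time $O(MK^5)$. The domains are part of the input, the operations may differ from variable to variable, and the algorithm does not need to know them. It follows that these networks can be solved in time $O(L^{7/4})$ for all $K$, where $L=MK^2$ is the input size with $K\times K$ matrices. We also prove that $O(\log N\log(NK))$ passes of singleton tests refute every inconsistent majority-closed network.

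## Introduction

A common way to solve a temporal reasoning problem is to translate it into a finite constraint network. Kumar (2005) does this for restricted disjunctive temporal problems (RDTPs). He shows that the choice of disjuncts is governed by connected row-convex (CRC) constraints, for which path-consistency yields global consistency. He then avoids the cubic cost of path-consistency by a random walk. The domains in this reduction are lists of disjuncts, so their size is not a constant. We ask how cheaply one can solve *all* the networks for which path-consistency works for the same reason, when the domains may be large.

A *binary network* has $N$ variables, a nonempty domain $D_x$ of size at most $K$ for each variable $x$, and $M$ constraints. A constraint is a relation $R\subseteq D_x\times D_y$ on two distinct variables, given as a $(0,1)$-matrix. We assume that every variable is constrained, so $N\le 2M$. Running times refer to the word RAM.

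A *majority operation* on $D_x$ is a map $m_x:D_x^3\to D_x$ with $m_x(a,a,b)=m_x(a,b,a)=m_x(b,a,a)=a$. The network is *majority-closed* if such operations can be chosen so that every constraint $R$ on $x,y$ satisfies

$$(a_1,b_1),(a_2,b_2),(a_3,b_3)\in R\implies (m_x(a_1,a_2,a_3),\,m_y(b_1,b_2,b_3))\in R.$$

Among finite-domain constraint languages, closure under a majority operation characterizes those for which strong path-consistency ensures global consistency (see (Jeavons *et al.* 1998)). CRC, tree-preserving and implicational constraints are examples.

Path-consistency costs $O(N^3K^3)$. Its directional form also solves majority-closed networks (see (Kong *et al.* 2018)), but its cost grows with the induced width, which can be proportional to $N$ even in sparse networks. The best general bound we know is $O(NMK^3)$, by singleton arc-consistency (see (Chen *et al.* 2013), (Bessiere and Debruyne 2008) and the discussion in (Kozik 2016)). The random walks of Kumar (2005, 2006) apply to constraints with a given order or tree structure. For fixed domains, consistency can be expressed through graphs whose nodes are *sets* of values (see (Barto and Kozik 2014) and (Yoshida 2026)), but a variable has up to $2^K$ such sets.

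We will give an $O(MK^5)$ algorithm for every majority-closed network (Theorem 1). To our knowledge, no earlier algorithm for this class is both linear in $M$ and polynomial in $K$. The main new step replaces the $2^K$ sets at each variable by $K^2$ pairs of values, computed from the constraints alone. We will then show that the simpler method of repeated singleton tests decides these networks in polylogarithmically many passes (Theorem 2).

Several tools are borrowed. Our convex sets are absorbing subuniverses, and the use of a terminal class of such sets comes from (Barto and Kozik 2014). Rounding through about $K$ nested levels of domains comes from (Dalmau and Krokhin 2008) and (Dalmau *et al.* 2019). Strongly connected components and trials run in lockstep are the two classical methods for 2-SAT (see (Aspvall *et al.* 1979) and (Even *et al.* 1976)). Gates are a standard notion of abstract convexity (see (van de Vel 1993)).

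## Walks and Convex Sets

This section collects the elementary facts that both algorithms need.

A constraint on $x,y$ gives an *arc* $e$ from $x$ to $y$ and a reverse arc $e^{-1}$. Two values *support* each other along the arc if the constraint allows the pair. A *state* $S$ is a family of nonempty sets $S_x\subseteq D_x$. It is *arc-consistent* if, along every arc from $x$ to $y$, each value of $S_x$ has a support in $S_y$. It is *closed* if each $S_x$ is closed under $m_x$.

For a family $F$ of subsets of the domains, $\mathrm{AC}(F)$ is obtained by repeatedly choosing an arc from $x$ to $y$ and deleting the values of $F_y$ with no support in $F_x$. This *fails* if a set is or becomes empty. Otherwise it gives the largest arc-consistent state inside $F$. To *pin* $x$ to $a$ is to replace its set by $\{a\}$.

A *walk* is a possibly empty sequence of consecutive arcs, with repetitions allowed. A *cycle at $x$* is a walk from $x$ to $x$. Fix an arc-consistent state $S$. For $A\subseteq S_x$ and an arc $e$ from $x$ to $y$, let $A+e$ be the set of values in $S_y$ with a support in $A$. Define $A+p$ for a walk $p$ one arc at a time, and write $a+p$ for $\{a\}+p$. A value $a$ *passes* a cycle $p$ if $a\in a+p$. For a walk $p$ from $x$ to $y$, we use two immediate facts throughout.

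- **(W1)** For $C\subseteq S_y$, the set $A+p$ meets $C$ if and only if $A$ meets $C+p^{-1}$.
- **(W2)** Let $B$ be an arc-consistent state inside $S$. If $A$ meets $B_x$, then $A+p$ meets $B_y$. If $A$ contains $B_x$, then $A+p$ contains $B_y$.

In the rest of this section the network is majority-closed, and $S$ is closed and arc-consistent.

**Lemma 1:** If $F$ is closed and $\mathrm{AC}(F)$ does not fail, then $\mathrm{AC}(F)$ is closed. The values of $S_x$ that pass a given cycle form a set closed under $m_x$.

**Proof:** If three values have supports, the majority of the supports is a support of their majority. So each deletion step preserves closure. For the second claim, take three sequences of values that follow the cycle and return to their starting values, and apply the operations position by position. ∎

**Definition 1** (*convex sets*): A nonempty $A\subseteq S_x$ is *convex in $S$* if $m_x(a,b,c)\in A$ whenever $a,b,c\in S_x$ and at least two of these three arguments lie in $A$. A state is convex in $S$ if all its sets are.

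Singletons, $S_x$ itself, and nonempty intersections of convex sets are convex.

**Lemma 2:** (a) If $A$ is convex, so is $A+p$. (b) Pairwise intersecting convex subsets of $S_x$ have a common value. (c) If $B$ is a convex state and $\mathrm{AC}(B)$ does not fail, then $\mathrm{AC}(B)$ is convex.

**Proof:** (a) Consider one arc $e$ from $x$ to $y$, and three values of $S_y$ of which two lie in $A+e$. Choose supports in $A$ for these two, and a support in $S_x$ for the third. The majority of the supports lies in $A$ and supports the majority of the three values.

(b) Use induction on the number $k\ge3$ of sets. For $i=1,2,3$, choose $c_i$ in all the sets except possibly the $i$th. Every set contains at least two of the $c_i$, and hence contains $m_x(c_1,c_2,c_3)$.

(c) Each deletion step replaces some $B_y$ by $B_y\cap(B_x+e)$. ∎

**Lemma 3:** Let $B$ be an arc-consistent state that is convex in $S$. Let $X$ be a set of variables with values $s(x)\in B_x$. Suppose that $s(x')\in s(x)+p$ for all $x,x'\in X$, possibly equal, and all walks $p$ from $x$ to $x'$. Then arc-consistency does not fail after every $x\in X$ is pinned to $s(x)$ in $B$.

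**Proof:** Let $\mathcal F_y$ consist of $B_y$ and all sets $s(x)+p$, where $x\in X$ and $p$ leads from $x$ to $y$. These sets are convex. They intersect pairwise by (W1), (W2) and the hypothesis. So their intersection $B'_y$ is nonempty.

Let $b\in B'_y$, and let $e$ lead from $y$ to $w$. The convex set $b+e$ meets $B_w$. It also meets each $s(x)+q\in\mathcal F_w$, because $b\in s(x)+qe^{-1}$. By Lemma 2(b), it meets $B'_w$. Thus $B'$ is arc-consistent, and the empty walk gives $B'_x=\{s(x)\}$ for $x\in X$. ∎

## Row Convexity Revisited

On an ordered domain with the median operation, the convex sets are intervals. Seen from a value $z$, an interval can be summarized by its point nearest to $z$. We now recover this property without an order and without knowing the operations.

Let $S$ be an arc-consistent state of *any* binary network. For each arc $e$ from $x$ to $y$ and each $z'\in S_y$, fix a support $\sigma_e(z')\in S_x$. Consider families of relations $\preceq_z$ on $S_x$, one for each variable $x$ and each *base point* $z\in S_x$, that satisfy the following conditions. The variable is left implicit in the notation.

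- **(G1)** If $g\preceq_z z$, then $g=z$.
- **(G2)** If $g\preceq_z c$ and $z=\sigma_e(z')$, then for every $c'\in c+e$ there is a $g'\in g+e$ with $g'\preceq_{z'}c'$.

Unions of such families satisfy both conditions, so there is a largest one. From now on $\preceq$ denotes it. Equality satisfies the conditions, and so does the composition of $\preceq$ with itself. Each $\preceq_z$ is therefore reflexive and transitive.

**Definition 2** (*gates and shadows*): A *gate* of $A\subseteq S_x$ from $z$ is a value $g\in A$ with $g\preceq_z c$ for all $c\in A$. The *shadow* of $A$ from $z$ is

$$H_z(A)=\{c\in S_x: a\preceq_z c\text{ for some }a\in A\}.$$

If $g$ is a gate of $A$, then $H_z(A)=H_z(g)$, where $H_z(g)$ abbreviates $H_z(\{g\})$.

**Lemma 4:** If the network is majority-closed and $S$ is closed, every convex set has a gate from every base point.

**Proof:** Let $[z,c]$ be the smallest convex set containing $z$ and $c$. Write $g\le_z c$ if $g\in[z,c]$. This family satisfies (G1), since $[z,z]=\{z\}$.

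For (G2), let $g\le_z c$, $z=\sigma_e(z')$ and $c'\in c+e$. The convex set $[z',c']+e^{-1}$ contains $z$ and $c$, so it contains $g$. Hence some $g'\in g+e$ lies in $[z',c']$, as required. By maximality, $g\le_z c$ implies $g\preceq_z c$.

Now let $A$ be convex. The sets $[z,c]$ for $c\in A$ all contain $z$ and all meet $A$. By Lemma 2(b), they have a common value in $A$. This value is a gate. ∎

Suppose that, for every arc $e$ from $x$ to $y$, every $g\in S_x$ and every $z'\in S_y$, the row $g+e$ has a gate from $z'$. Fix one and call it $\gamma_e(z',g)$. The next lemma needs only this assumption.

**Lemma 5:** (a) $z\in H_z(A)$ if and only if $z\in A$. (b) If $z=\sigma_e(z')$ and $H_z(A)=H_z(g)$, then

$$H_{z'}(A+e)=H_{z'}(\gamma_e(z',g)).$$

**Proof:** Part (a) follows from (G1) and reflexivity. By (G2), $A_1\subseteq H_z(A_2)$ implies $A_1+e\subseteq H_{z'}(A_2+e)$. Apply this to $A$ and $\{g\}$ in both orders. Transitivity gives $H_{z'}(A+e)=H_{z'}(g+e)$, and $\gamma_e(z',g)$ is a gate of $g+e$. ∎

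So a shadow can be carried along a walk by storing only two values.

**Definition 3** (*gate graph*): The nodes *over* a variable $x$ are the triples $v=(x,z,g)$ with $z,g\in S_x$. The shadow of $v$ is $H(v)=H_z(g)$. For each arc $e$ from $x$ to $y$, each $z'\in S_y$ and each $g\in S_x$, there is an edge labeled $e$:

$$(x,\sigma_e(z'),g)\longrightarrow(y,z',\gamma_e(z',g)).$$

The gate graph has at most $NK^2$ nodes and $2MK^2$ edges. Apply Lemma 5(b) with $A=H(v)$, one edge at a time. For a path from $v$ to $v'$ labeled by the walk $p$, this gives

$$H(v)+p\subseteq H(v').\tag{1}$$

## Algorithms for Majority-Closed Networks

The first algorithm tests only the cycles suggested by the gate graph, and repeats this $K$ times. The second tests all cycles, and needs only polylogarithmically many repetitions.

### A Deterministic Algorithm Linear in the Number of Constraints

Figure 1 gives one round of pruning. Lemma 6 bounds its cost. Lemma 7, the central step, shows that a variable left untouched by the round can be assigned in every convex arc-consistent state.

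```
ALGORITHM: PRUNE
INPUT: An arc-consistent state S.
(1) Compute the supports, the preorders and the gates of all rows.
    If a gate is missing, report NOT MAJORITY-CLOSED and stop.
(2) Find the strongly connected components of the gate graph.
(3) For each component:
    (a) Choose a root, a spanning in-tree and a spanning out-tree.
        Let in(v) be the walk labeling the tree path from v to the
        root, and out(v) the walk labeling the path from the root to v.
    (b) For each variable x that occurs in the component, list the
        component's nodes over x as v_1, ..., v_k, with v_(k+1) = v_1.
        For each i, mark the values of S_x that do not pass the
        cycle in(v_i) out(v_(i+1)).
(4) RETURN: S without the marked values.
END ALGORITHM
```
*Figure 1: One round of pruning. All cycles are evaluated in $S$.*

**Lemma 6:** On any binary network, PRUNE takes time $O(MK^4)$. If it reaches step (4), it deletes no value used by a solution inside $S$. If it also deletes nothing at $x$, then any two nodes over $x$ in the same component have equal shadows.

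**Proof:** The values of a solution inside $S$ pass all cycles. Suppose nothing is deleted at $x$, and let $p_i$ be the $i$th cycle in step (3b). By (1),

$$H(v_i)\subseteq H(v_i)+p_i\subseteq H(v_{i+1}).$$

The indices are cyclic, so these shadows are equal.

We compute $\preceq$ by the counting method for simulations (see (Henzinger *et al.* 1995)). Start with all pairs that (G1) permits. For each $(e,z',g,c')$, count the values $g'\in g+e$ for which $g'\preceq_{z'}c'$ is still present. When a counter is or becomes zero, remove $g\preceq_z c$ for $z=\sigma_e(z')$ and all $c\in c'+e^{-1}$. Every removal is forced by (G2), and (G2) holds at the end.

There are $O(MK^3)$ counters. Each takes time $O(K)$ to initialize and $O(K)$ to process when it reaches zero. At a variable $y$ there are at most $K^3$ removals, each causing $O(K\deg y)$ decrements. The total is $O(MK^4)$.

To find a gate of a row, scan the row and replace the current candidate whenever it is not below the scanned value. If a gate exists, the final candidate is one, and a second scan checks this. All gates thus cost $O(MK^3)$. The components and trees take time linear in the size of the gate graph.

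It remains to evaluate the cycles, which may be long. For a walk $q$ from $w$ to $x$, we use a table $T_q$ such that

$$H_z(a+q)=H_z(T_q[z,a])\qquad(z\in S_x,\ a\in S_w).$$

For the empty walk, take $T_q[z,a]=a$. By Lemma 5(b), we can append an arc in time $O(K^2)$:

$$T_{qe}[z',a]=\gamma_e\bigl(z',\,T_q[\sigma_e(z'),a]\bigr).$$

By Lemma 5(a), $z\in a+q$ exactly when $T_q[z,a]=z$.

For a node $v$ other than the root, each of $\mathrm{out}(v)$ and $\mathrm{in}(v)^{-1}$ extends the corresponding walk of a tree parent by one arc. All their tables therefore cost $O(NK^4)$. A value $c$ passes $\mathrm{in}(v)\,\mathrm{out}(v')$ exactly when some value $a$ of the root's variable has

$$c\in a+\mathrm{in}(v)^{-1}\quad\text{and}\quad c\in a+\mathrm{out}(v').$$

Checking this for all $c$ takes time $O(K^2)$, and there are at most $NK^2$ cycles. ∎

**Lemma 7:** Let the network be majority-closed, and let $S$ be closed and arc-consistent. Suppose that PRUNE deletes nothing from $S_x$. Then, for every arc-consistent state $B$ convex in $S$, some value of $B_x$ passes all cycles at $x$ in $S$.

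**Proof:** Call a convex set $E\subseteq S_x$ *invariant* if $c+p$ meets $E$ for all $c\in E$ and all cycles $p$ at $x$. The set $B_x$ is invariant by (W2). Choose a minimal invariant $E\subseteq B_x$. If $E$ is a singleton we are done, so suppose $|E|\ge2$.

Say that a convex $A\subseteq S_x$ *splits* $E$ if it meets $E$ without containing it. Singletons in $E$ do so. If $A$ splits $E$, then $A+p$ either splits or contains $E$. Preorder the splitting sets by reachability under the moves $A\mapsto A+p$, and take a terminal equivalence class $\mathcal A$. Any member of $\mathcal A$ reaches any other, and

$$A+p\in\mathcal A\quad\text{or}\quad A+p\supseteq E\tag{2}$$

for every $A\in\mathcal A$ and every cycle $p$ at $x$.

*Case 1: the members of $\mathcal A$ intersect pairwise.* By Lemma 2(b), $E'=E\cap\bigcap\mathcal A$ is nonempty. It is convex and strictly smaller than $E$.

Let $c\in E'$ and let $p$ be a cycle at $x$. For each $A\in\mathcal A$, (2) gives $c\in A+p^{-1}$, so $c+p$ meets $A$. It also meets $E$. By Lemma 2(b), it meets $E'$. Thus $E'$ is invariant, contradicting minimality.

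*Case 2: some $A_0,C\in\mathcal A$ are disjoint.* Choose cycles $p_1,\dots,p_n$ at $x$ so that the sets $A_i=A_0+p_1\cdots p_i$ run through all of $\mathcal A$ and $A_n=A_0$. Put $p=p_1\cdots p_n$.

For every $k\ge0$, the set $C+p^{-k}$ is disjoint from $A_0$ by (W1). Since $A_0$ meets $E$, this set does not contain $E$. By (2), it belongs to $\mathcal A$.

For $z\in S_x$, let $\tau(z)$ be the value reached by following the fixed supports $\sigma_e$ backwards along $p$. If $z\in C$, then $\tau^k(z)\in C+p^{-k}$. Some iterate $z_0=\tau^k(z)$ is periodic, say $\tau^t(z_0)=z_0$ with $t\ge1$. By the previous paragraph,

$$z_0\notin A_0,\qquad z_0\in A_i\text{ for some }i.\tag{3}$$

Following supports backwards from $z_0$ assigns a base point to every position of $p^t$, with $z_0$ at both ends. Repeat this walk and its base points indefinitely. Let $g_0$ be a gate of $A_0$ from $z_0$, which exists by Lemma 4. Starting at $(x,z_0,g_0)$, these arcs and base points determine an infinite path in the gate graph. By Lemma 5(b), the node reached after a prefix $q$ has shadow $H_z(A_0+q)$, where $z$ is its base point.

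Some node $v$ occurs after two different numbers of repetitions of $p^t$. Its shadow is $H_{z_0}(A_0)$, which omits $z_0$ by (3) and Lemma 5(a). Between these two occurrences, the path visits a node $v'$ over $x$ whose shadow contains $A_i$, and hence $z_0$. So $v$ and $v'$ lie in one component and have different shadows. This contradicts Lemma 6. ∎

Pruning need not reach a fixed point in $K$ rounds. However, every variable is left untouched in *some* round. The algorithm in Figure 2 visits the rounds in reverse and assigns each variable in such a round.

```
ALGORITHM: SOLVE-MAJORITY
INPUT: A binary network.
(1) S^1 = AC(D).
(2) For j = 1 to K: S^(j+1) = AC(PRUNE(S^j)).
    If AC fails in step (1) or (2), report INCONSISTENT and stop.
(3) For j = K down to 1:
    (a) B = AC(S^j with each assigned variable x pinned to s(x)).
    (b) For each unassigned x with S^(j+1)_x = S^j_x:
        (A) Find a in B_x such that AC(B with x pinned to a) does not
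            fail. If there is none, report NOT MAJORITY-CLOSED and stop.
        (B) Set s(x) = a, and replace B by the resulting state.
(4) RETURN: s.
END ALGORITHM
```
*Figure 2: The complete algorithm. It never evaluates a majority operation.*

**Lemma 8:** Step (3) can be implemented in time $O(MK^4)$.

**Proof:** Maintain arc-consistency by counting the supports of each value along each arc (see (Mohr and Henderson 1986)). Initialization costs $O(MK^2)$, and deleting a value of $y$ costs $O(K\deg y)$. For each $j$, keep $K$ identical copies of this data structure.

In step (A), try all values of $B_x$ in lockstep, one on each copy. Abandon a trial when it fails, and stop when the first trial succeeds. If that trial takes time $t$, every other trial has used time $O(t)$. Undo the others and replay the successful trial on all the other copies. The total cost is $O(Kt)$.

For a fixed $j$, successful trials delete each value at most once, so their times sum to $O(MK^2)$. This gives $O(MK^3)$ for each $j$. If all trials for a variable fail, they cost $O(MK^3)$ and the algorithm stops. ∎

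**Theorem 1:** On any binary network with $M$ constraints and domains of size at most $K$, SOLVE-MAJORITY runs in time $O(MK^5)$. It returns a solution, correctly reports inconsistency, or correctly reports that the network is not majority-closed. In particular, it solves every majority-closed network.

**Proof:** The time bound follows from Lemmas 6 and 8. Steps (1) and (2) preserve all solutions, so a report of inconsistency is correct.

Step (3a) never fails. For $j=K$ nothing is pinned. For $j<K$, the last state $B$ of the previous iteration is arc-consistent, respects the pins, and lies inside $S^{j+1}\subseteq S^j$.

For each $x$, the $K+1$ nested nonempty sets $S^j_x$ have size at most $K$, so two consecutive ones are equal. If the algorithm reaches step (4), every variable has therefore been assigned. The final $B$ is then an arc-consistent state of singletons, which is a solution.

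Finally, suppose the network is majority-closed. By induction, Lemmas 2(a) and 4 supply all the gates that PRUNE needs, and Lemma 1 shows that every $S^j$ is closed. Throughout iteration $j$, the state $B$ is convex in $S^j$ by Lemma 2(c). If $x$ is treated in that iteration, PRUNE deleted nothing from $S^j_x$. Lemma 7 then gives a value of $B_x$ that passes all cycles, and Lemma 3 shows that its trial succeeds. So the algorithm never reports NOT MAJORITY-CLOSED. ∎

### A Simpler Algorithm with Few Passes

Throughout this subsection the network is majority-closed. A *pass* over an arc-consistent state $S$ tests each value separately, by pinning it in $S$ and enforcing arc-consistency. It then deletes all values whose tests failed and restores arc-consistency. We now let $S^1=\mathrm{AC}(D)$, and let $S^{j+1}$ be the result of a pass over $S^j$.

By Lemma 3 and (W2), a test in a closed state succeeds exactly when the value passes all cycles. By Lemma 1, every $S^j$ is therefore closed. Passes preserve solutions, and the rounding in Theorem 1 shows that a network surviving $K$ passes is consistent. We will replace $K$ by a polylogarithmic bound.

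Fix a closed arc-consistent state $S$. For $z,g\in S_x$, let $Y(x,z,g)$ be the set of variables visited by some cycle $p$ at $x$ with $z\notin g+p$. There are at most $NK^2$ such sets. Call distinct variables $x,y$ *independent* in a state $B\subseteq S$ if $B_y\subseteq a+p$ for all $a\in B_x$ and all walks $p$ from $x$ to $y$. This relation is symmetric by (W1).

**Lemma 9:** Let $B$ be minimal among the arc-consistent states convex in $S$. For every $x$, there are $z,g\in B_x$ such that $Y(x,z,g)$ contains every other variable that is not independent of $x$. Moreover, $Y(x,z,g)$ contains no variable $y$ with $|B_y|=1$.

**Proof:** The last claim holds for any $z,g\in B_x$. Let $B_y=\{b\}$, and cut a cycle at $y$ as $pq$. By (W2), $b\in g+p$ and $z\in b+q$.

For the first claim, consider all pairs $(y,A)$ in which the convex set $A$ splits $B_y$. Preorder them by propagation along walks. Let $\mathcal A$ be a terminal class, and let $V(\mathcal A)$ be its set of variables. By (W2), a member of $\mathcal A$ propagated to a variable $w$ either remains in $\mathcal A$ or contains $B_w$. We make four observations.

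(i) *The class $\mathcal A$ contains two disjoint sets over some variable.* Otherwise, intersect each $B_y$ with all members of $\mathcal A$ over $y$. By Lemma 2(b), this gives a strictly smaller convex state $B'$. Let $b\in B'_y$, and let $e$ lead from $y$ to $w$. Each $(w,A)\in\mathcal A$ has $b\in A+e^{-1}$. So $b+e$ meets all these sets and $B_w$, and hence meets $B'_w$. Thus $B'$ is arc-consistent, contradicting minimality.

(ii) *Let $p$ lead from $y$ to $w$, let $A$ meet $B_y$, and let $A+p$ be disjoint from $C$, where $(w,C)\in\mathcal A$. Then $p$ stays in $V(\mathcal A)$, and $C+p^{-1}$ is a member of $\mathcal A$ disjoint from $A$.* To see this, cut $p=p'p''$ at any variable $u$. The set $C+(p'')^{-1}$ is disjoint from $A+p'$, which meets $B_u$. It therefore does not contain $B_u$, and remains in $\mathcal A$.

Every member of $\mathcal A$ reaches one of the sets in (i). So, by (ii), every member has a disjoint *partner* in $\mathcal A$ over the same variable.

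(iii) *If $x,y$ are not independent, some $V(\mathcal A)$ contains both.* Take $a\in B_x$ and a walk $p$ such that $a+p$ splits $B_y$. Extend $p$ until this set enters a terminal class. Apply (ii) to $\{a\}$ and a partner of the set reached.

(iv) *If terminal classes $\mathcal A,\mathcal A'$ have disjoint members $A,A'$ over the same variable, then $V(\mathcal A)=V(\mathcal A')$.* Each variable of $V(\mathcal A)$ lies on a cycle $p$ with $A+p=A$. By (ii), this cycle stays in $V(\mathcal A')$. The reverse inclusion is symmetric.

Now choose terminal classes $\mathcal A_1,\dots,\mathcal A_k$, one for each distinct set $V(\mathcal A)$ containing $x$. In each, choose disjoint members $A_i,C_i$ over $x$. By (iv), the $A_i$ intersect pairwise, and so do the $C_i$. Lemma 2(b) gives

$$g\in B_x\cap\bigcap_i A_i,\qquad z\in B_x\cap\bigcap_i C_i.$$

Every variable of $V(\mathcal A_i)$ lies on a cycle $p$ at $x$ with $A_i+p=A_i$, and then $z\notin g+p$. Hence $Y(x,z,g)$ contains every $V(\mathcal A_i)$. The claim follows from (iii). ∎

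**Theorem 2:** A majority-closed network has a solution if arc-consistency fails neither initially nor during the first $T$ passes, where

$$T=(\lfloor\log_2N\rfloor+1)\,(\lceil\log_2(NK^2)\rceil+2).$$

**Proof:** Put $h=\lfloor\log_2N\rfloor+1$ and $\ell=\lceil\log_2(NK^2)\rceil+1$, so that $T=h(\ell+1)$. For $0\le i\le h$, put $j_i=T+1-i(\ell+1)$.

We first choose nested sets of variables. Let $W_h$ contain all variables. Given $W_{i+1}$, choose a subset $W_i$ of at most half its size with the following property: it meets every set $Y(x,z,g)$, computed in $S^{j_i}$, that has more than $\ell$ members in $W_{i+1}$.

Such a subset exists. A uniformly random subset satisfies the size bound with probability at least $1/2$, and misses one of these sets with probability at most $NK^22^{-(\ell+1)}\le1/4$. Since $N<2^h$, the set $W_0$ is empty.

We show by induction on $i$ that there is an arc-consistent state $B$, convex in $S^{j_i}$, whose sets on $W_i$ are singletons. For $i=0$, take $B=S^{T+1}$. For $i=h$, such a state is a solution.

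Given $B$ for $i<h$, shrink it to a minimal arc-consistent convex state. Join two variables of $W_{i+1}$ if they are not independent. The set $Y(x,z,g)$ supplied by Lemma 9 misses $W_i$, so this graph has maximum degree at most $\ell$. Color it properly with $\ell+1$ colors. We will pin one color class at a time, moving from $S^j$ to $S^{j-1}$ each time and preserving independence within all classes.

For one such move, let $\widehat B_y$ be the smallest set convex in $S^{j-1}$ that contains $B_y$. Singletons remain singletons. From here on, propagate in $S^{j-1}$.

- The state $\widehat B$ is arc-consistent. For an arc $e$ from $x$ to $y$, the convex set $\widehat B_x+e$ contains $B_y$, and hence contains $\widehat B_y$.
- Independent variables $x,y$ remain independent. For $a\in B_x$, the convex set $a+p$ contains $B_y$, and hence $\widehat B_y$. So, for $b\in\widehat B_y$, the convex set $b+p^{-1}$ contains $B_x$, and hence $\widehat B_x$.

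For each $x$ in the current color class, choose any $s(x)\in B_x$. This value lies in $S^j_x$, so it passes all cycles in $S^{j-1}$. Together with independence, this is the hypothesis of Lemma 3 for $\widehat B$. Pin the class and enforce arc-consistency. The resulting state is convex by Lemma 2(c), and shrinking the sets preserves independence.

After $\ell+1$ moves we have reached $S^{j_{i+1}}$, and all sets on $W_{i+1}$ are singletons. ∎

## Applications to General Networks and DTPs

Theorem 1 improves on singleton arc-consistency when $N$ is large compared with $K^2$. Taking the better of the two gives a subquadratic bound for all domain sizes.

**Corollary 1:** Majority-closed networks can be solved in time $O(MK^3\min(N,K^2))$. This is $O(L^{7/4})$ for $L=MK^2$.

**Proof:** If $N\ge K^2$, use Theorem 1. Otherwise, use the algorithm of Bessiere and Debruyne (2008), which finds the largest state in which all singleton tests succeed, or detects that none exists, in time $O(NMK^3)$. This state is the limit of the passes above, so it is closed and all its values pass all cycles. By Lemmas 2(c) and 3, we can pin the variables in turn to any remaining values while maintaining arc-consistency. This costs $O(MK^2)$ in total. Finally, $\min(N,K^2)\le(2M)^{3/4}K^{1/2}$. ∎

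The hypothesis itself can also be tested in time linear in $M$. We use the standard indicator construction, which is applied to majority operations in (Bessiere *et al.* 2013).

**Corollary 2:** In time $O(MK^{11})$, one can decide whether a binary network is majority-closed, and find the operations if it is.

**Proof:** Introduce a variable for each table entry $m_x(a,b,c)$. Its domain is the singleton of the repeated value if two arguments agree, and is $D_x$ otherwise. For every constraint $R$ and every three pairs in $R$, impose $R$ on the two corresponding entries. Entries left unconstrained take any value in their domains.

This network has at most $MK^6$ constraints, and its solutions are exactly the required families of operations. If such a family exists, it also preserves the new network. So Theorem 1 returns a solution exactly when the original network is majority-closed. ∎

Finally, call a disjunctive temporal problem (DTP) *anchored* if each constraint is either a simple temporal constraint or a disjunction of conditions $X_a\in[l,u]$. A disjunction may involve any number of different events. RDTPs are anchored. Kumar's bound of two on the size of minimal conflicts applies to all anchored DTPs: selected disjuncts add only edges at the origin $X_0$ of the distance graph, and a simple negative cycle uses at most two such edges.

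Suppose the simple constraints are consistent. The *selection network* has one variable for each disjunction. Its values are the disjuncts consistent with the simple constraints, and its allowed pairs are those jointly consistent with them. By the bound on conflicts, its solutions are exactly the consistent selections of disjuncts. Given all shortest-path distances for the simple constraints, each matrix entry takes constant time. Theorem 1 therefore gives the following.

**Corollary 3:** Consider an anchored DTP with $Q$ disjunctions of at most $K$ disjuncts each, whose selection network is majority-closed. After one all-pairs shortest-path computation, $O(Q^2K^5)$ operations suffice to find a consistent selection or to show that none exists.

No ordering of the disjuncts has to be supplied. For RDTPs themselves, the specialized algorithm of Comin and Rizzi (2018) exploits the known ordering, and we claim no improvement over it.

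## Conclusions and Future Work

Majority-closed binary networks can be solved in time linear in the number of constraints and polynomial in the domain size, without knowledge of their operations. The reason is that every convex set has a gate, and that a graph of base points and gates exposes every obstruction to assigning a variable. Singleton tests also decide these networks within $O(\log N\log(NK))$ passes.

Three questions remain open. The exponent of $K$ may be reducible, although the matrices alone have $MK^2$ entries. Our gates rely on pairwise intersections in Lemma 2(b), so the proofs do not cover near-unanimity operations of higher arity. Lastly, every pass in Theorem 2 enforces full arc-consistency, so that theorem does not by itself give a polylogarithmic parallel running time.
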